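\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\mdp}{\mathcal{M}}
\newcommand{\mec}{\mathcal{N}}
\newcommand{\product}{\mathcal{P}}
\newcommand{\comp}{\mathcal{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\sur}{\mathrm{sur}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf
Optimal Temporal Logic Control of MDPs with a Counter or a Stack
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider finite Markov decision processes with non-negative costs, in which a formula of Linear Temporal Logic must hold almost surely and the expected average cost per surveillance cycle must be minimal. Optimal strategies are known to need infinite memory in general. We determine when a deterministic controller with one counter, or with one stack, is enough. The two conditions coincide, and for rational data they can be checked in time polynomial in the product of the process with a Rabin automaton for the formula. The two devices differ in their regret. Within any maximal accepting end component where a counter suffices and finite memory does not, every optimal one-counter controller has expected regret $\Theta(\sqrt t)$ after $t$ stages. The regrets of optimal pushdown controllers in such a component are exactly the orders $\Theta(t^\alpha)$ with $\alpha$ a dyadic rational in $(0,1)$, while along almost every run the number of wasteful actions grows with one of the exponents $1/2,1/4,1/8,\dots$
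\end{abstract}

\section{INTRODUCTION}

Markov decision processes (MDPs) are a standard model for robots and other controlled systems whose actions have uncertain outcomes. Long missions for such systems are conveniently described in Linear Temporal Logic (LTL)~\cite{baier}. When the mission includes a surveillance task, a natural measure of efficiency is the average expected cumulative cost per surveillance cycle (ACPC)~\cite{ding}.

Svore\v{n}ov\'{a}, \v{C}ern\'{a} and Belta~\cite{scb} showed how to minimize the ACPC value subject to an LTL formula. Their strategy works in rounds. Round $i$ makes a possibly expensive trip that serves the formula, and then dilutes its cost over a number of cheap cycles that grows with $i$. They also propose to end a round early once its observed average cost is low enough. In their simulations this has a curious effect: the lengths of the rounds stop growing and seem not to depend on the history.

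This observation raises the question studied here. If the rounds need not grow, must the controller know which round it is in? Counting out longer and longer rounds takes two counters, which is already a universal model of computation. We ask whether a single counter or a single stack can be exactly optimal, and how fast such a controller can approach the optimum. Closing the loop with one of these controllers gives a probabilistic pushdown automaton, for which model checking remains decidable~\cite{ekm}.

We answer both questions for deterministic controllers. First, we compute the least number of counters, zero, one or two, that an optimal controller needs, and we prove that a stack suffices exactly when one counter does (Thm.~\ref{thm:exist}). What matters is whether the system produces randomness while it performs surveillance at optimal cost. Second, we find all possible orders of regret within an accepting component that needs exactly one counter (Thm.~\ref{thm:rates}). The list does not depend on the component. A counter always gives $\Theta(\sqrt t)$. A stack gives $\Theta(t^\alpha)$ for any dyadic rational $\alpha\in(0,1)$, and nothing else. For example, regret of order $t^{1/4}$ or $t^{3/8}$ is possible, while $t^{1/3}$ and $\log t$ are not.

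The need for infinite memory goes back to mean-payoff parity games and MDPs~\cite{chj,cd}; see~\cite{dm} for recent results on memory and randomization for such objectives. Chen et al.~\cite{chen} treat more general ratio objectives under surveillance constraints and obtain stationary $\eps$-optimal policies. To our knowledge, earlier work does not determine when a counter or a stack attains the optimum. In one-counter MDPs~\cite{ocmdp}, the counter belongs to the system and not to the controller.

Several of our tools come from elsewhere. We use von Neumann's extraction of fair bits~\cite{vn}, the decomposition of pushdown runs at stack minima~\cite{ekm}, and the martingale for one-counter automata from~\cite{bkk}. Polynomial tail bounds for probabilistic pushdown automata, and nested critical recursion as a source of heavy tails, appear in~\cite{bkkv}. That positive polynomial systems have dyadic singular exponents is a theorem of Banderier and Drmota~\cite{bd}. The general case of Prop.~\ref{prop:F} and Prop.~\ref{prop:growth}(a) are versions of it, which we prove in the form we need.

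Sec.~\ref{sec:prelim} fixes the notation and Sec.~\ref{sec:pf} states the two problems. They are solved in Sec.~\ref{sec:sol}, and Sec.~\ref{sec:case} works through an example.

\section{Preliminaries}\label{sec:prelim}

\subsection{MDP Control}

An MDP $\mdp$ has finitely many states, among them an initial state, and a finite non-empty set $A(s)$ of actions enabled in each state $s$. A \emph{pair} $(s,a)$ with $a\in A(s)$ has a cost $g(s,a)\ge0$ and a distribution $\prob(s,a,\cdot)$ of successors. It is \emph{branching} if it has at least two possible successors. For a function $h$ on states we write $\prob h(s,a)=\sum_{s'}\prob(s,a,s')h(s')$. States are labeled with atomic propositions.

A strategy maps each finite history to an enabled action. As in~\cite{scb}, strategies are deterministic. We write $(s_j,a_j)$ for the pair used at stage $j\ge0$, and $\#_D(t)$ for the number of stages $j<t$ that use a pair from a set $D$.

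An \emph{end component} (EC) is a non-empty set of pairs whose successors all lie among its states and whose graph is strongly connected. Under any strategy, the pairs used infinitely often almost surely form an EC~\cite{baier}. To \emph{travel} to a target within an EC means to follow a fixed memoryless strategy of the EC that reaches the target almost surely. The duration of a travel has an exponentially decaying tail.

\subsection{Linear Temporal Logic}

We consider LTL formulae $\phi=\varphi\wedge\G\F\,\pi_\sur$, where $\varphi$ is arbitrary and the proposition $\pi_\sur$ marks the \emph{surveillance states}. Let $\product$ be the reachable part of the product of $\mdp$ with a deterministic Rabin automaton for $\phi$~\cite{baier,scb}, and let $S$ be its set of states. A run satisfies $\phi$ if and only if, for one of the Rabin conditions $(B,G)$, it visits $B$ finitely often and $G$ infinitely often.

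A \emph{maximal accepting end component} (MAEC) $\mec$ is a Rabin condition $(B,G)$ together with an EC that is maximal among those avoiding $B$ and meeting $G$. We write $G_\mec$ for its states in $G$. By the form of $\phi$, every MAEC contains a surveillance state. A run \emph{settles} in $\mec$ if it eventually uses only pairs of $\mec$ and visits both $G_\mec$ and the surveillance states infinitely often. A strategy satisfies $\phi$ almost surely if and only if almost every run settles in some MAEC.

\subsection{Generating Functions}

Throughout, $z\in(0,1)$ and $\eps=1-z$. We write $f\asymp f'$ if $f/f'$ stays between two positive constants as $z\to1$, or as $t\to\infty$. We use two elementary facts.

\begin{proposition}\label{prop:taub}
(a) Let $p_j\ge0$ and $\alpha\in[0,1]$. If $\sum_jp_jz^j\asymp\eps^{-\alpha}$, then $\sum_{j<t}p_j\asymp t^\alpha$.

(b) Let $\Sigma_n$ be a sum of $n$ independent copies of a variable $X\ge0$ with $1-\E z^X\asymp\eps^\beta$, $\beta>0$. Then $\Sigma_n=n^{1/\beta+o(1)}$ almost surely.
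\end{proposition}

\begin{proof}
(a) Put $u(t)=\sum_{j<t}p_j$. Taking $\eps=1/t$ gives $u(t)\le Kt^\alpha$ for a constant $K$. For $\eps=L/t$ with $L\ge1$, Jensen's inequality gives
\[
\sum_jp_jz^j=\eps\sum_jz^ju(j+1)\le u(t)+Ke^{-L}(2t)^\alpha .
\]
The left side is at least a constant times $(t/L)^\alpha$, so a large fixed $L$ yields the lower bound.

(b) Markov's inequality for $1-z^{\Sigma_n}$ and for $z^{\Sigma_n}$, with $\eps=1/x$, gives $\Pr(\Sigma_n>x)=O(nx^{-\beta})$ and $\Pr(\Sigma_n\le x)\le4\exp(-\Omega(nx^{-\beta}))$. Take $x=n^{1/\beta\pm\eta}$ for small $\eta>0$, apply the Borel--Cantelli lemma along $n=2^i$, and use that $\Sigma_n$ is monotone.
\end{proof}

\section{Problem Formulation}\label{sec:pf}

Let $\chi$ be the indicator of the surveillance states, and let
\[
c_t=\sum_{j<t}g(s_j,a_j),\quad n_t=\sum_{j<t}\chi(s_j),\quad \rho_t=\frac{c_t}{n_t+1}.
\]
The \emph{ACPC value} of a strategy is $\limsup_t\E\rho_t$. We assume that some strategy satisfies $\phi$ almost surely. Such a strategy is \emph{optimal} if no other such strategy has a smaller ACPC value.

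\begin{definition}
A \emph{pushdown controller} has a finite set $M$ of modes with an initial mode, a finite stack alphabet $\Gamma$ with a bottom symbol $\bot$, and a table that assigns one \emph{move} to each \emph{head} $(s,m,X)\in S\times M\times\Gamma$. The move sets the next mode and replaces the top symbol $X$ by a word of length at most two. It either applies an action from $A(s)$, which takes one stage, or it is \emph{internal}, in which case it takes no time and leaves $s$ unchanged.

The stack initially holds only $\bot$, which stays at the bottom and occurs nowhere else. No reachable configuration may start an infinite sequence of internal moves. The controller is \emph{finite-memory} if $|\Gamma|=1$ and \emph{one-counter} if $|\Gamma|=2$. A \emph{two-counter} controller is defined likewise with two stacks of the latter kind.
\end{definition}

Stacks are written with the top on the left. Longer words can be pushed by internal moves. The state of the Rabin automaton can be kept in the mode, so it makes no difference whether we control $\mdp$ or $\product$.

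\begin{problem}\label{pb:exist}
Given $\mdp$ and $\phi$, decide whether there is an optimal finite-memory, one-counter, or pushdown controller, and construct one if it exists.
\end{problem}

The long-run part of the task is the control of a single MAEC $\mec$. Fix any initial state in $\mec$ and consider the strategies that use only pairs of $\mec$ and almost surely settle in it. Let $V_\mec$ be their least ACPC value. A strategy that attains it is \emph{optimal for} $\mec$, and its \emph{regret} is
\[
R(t)=\E\,[\,c_t-V_\mec\, n_t\,].
\]

\begin{problem}\label{pb:rates}
For an MAEC $\mec$ that has no optimal finite-memory controller, find all orders of growth of $R(t)$ among the one-counter and pushdown controllers that are optimal for $\mec$.
\end{problem}

If every state is a surveillance state, these are questions about the expected mean payoff under an almost-sure LTL constraint.

\section{Solution}\label{sec:sol}

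We first assign a rank $0$, $1$ or $2$ to every MAEC and build an optimal controller with that many counters. We then show that a stack does not suffice in rank $2$, and that it can produce only certain growth rates. Sec.~\ref{sub:main} combines these results.

\subsection{Efficient components of an MAEC}

Fix an MAEC $\mec$. We use the usual linear program for ratio objectives (cf.~\cite{vej,chen}), with a variable $x(s,a)\ge0$ for each pair of $\mec$. It minimizes $\sum x(s,a)g(s,a)$ subject to $\sum x(s,a)\chi(s)=1$ and
\[
\sum_ax(s,a)=\sum_{s',a'}x(s',a')\prob(s',a',s)\quad\text{for all }s.
\]
The program is feasible because $\mec$ is an EC with a surveillance state. Let $V$ be its optimum. Props.~\ref{prop:value} and~\ref{prop:build} will show that $V=V_\mec$.

Call a pair \emph{efficient} if it is positive in some optimal solution. All other pairs of $\product$ are \emph{wasteful} (for $\mec$), and $w_t$ is the number of stages $j<t$ that use them. By strict complementary slackness~\cite[Sec.~7.9]{schrijver}, there is a function $h$ on the states of $\mec$ such that
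\[
\Delta(s,a)=g(s,a)-V\chi(s)+\prob h(s,a)-h(s)
\]
is zero on the efficient pairs and positive on the other pairs of $\mec$.

An optimal solution of maximal support is proportional to a stationary distribution of the chain that picks actions in proportion to it. Hence the efficient pairs split into ECs with disjoint sets of states, the \emph{efficient components}. A run can leave one of them only by a wasteful pair. A component is \emph{productive} if it contains a surveillance state. At least one component is productive.

\begin{definition}
The MAEC $\mec$ has \emph{rank} $0$ if some productive component meets $G_\mec$. Otherwise, it has rank $1$ if some productive component contains a branching pair, and rank $2$ if none does.
\end{definition}

If the rank is not $0$, then $w_t\to\infty$ on every run that settles in $\mec$.

\begin{proposition}\label{prop:path}
Under any strategy for $\product$, almost every run that settles in $\mec$ has $\liminf\rho_t\ge V$. Moreover, along any sequence of times tending to infinity, $\rho_t\to V$ on this run if and only if $w_t/n_t\to0$.
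\end{proposition}

\begin{proof}
Let $\xi_t$ be the sum of $h(s_{j+1})-\prob h(s_j,a_j)$ over the stages $j<t$ that use a pair of $\mec$, and let $\Lambda_t$ be the sum of $\Delta$ over the same stages. Then $\xi$ is a martingale with bounded increments. On a run that settles in $\mec$, telescoping gives
\begin{equation}\label{eq:dec}
c_t-Vn_t=\Lambda_t+\xi_t+O(1).
\end{equation}
Let $\xi'$ be the martingale formed in the same way from $h^2$. Since $h$ is bounded, the predictable quadratic variations satisfy $\langle\xi'\rangle_t=O(\langle\xi\rangle_t)$. By the strong law for martingales~\cite[Ch.~12]{williams}, both $\xi_t$ and $\xi'_t$ are almost surely $o(\langle\xi\rangle_t)+O(1)$.

The increments of $\langle\xi\rangle$ are $(\prob h^2-h^2)+(h^2-(\prob h)^2)$, and $|h-\prob h|\le g+V\chi+\Delta$. Summing gives
\[
\langle\xi\rangle_t\le-\xi'_t+O(1+c_t+n_t+w_t).
\]
As $n_t\to\infty$, it follows that $\xi_t=o(c_t+n_t+w_t)$. Then Eq.~(\ref{eq:dec}) gives $c_t=O(n_t+w_t)$, and therefore
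\[
c_t-Vn_t=\Lambda_t+o(n_t+w_t).
\]
Up to $O(1)$, the sum $\Lambda_t$ lies between two positive multiples of $w_t$. Both claims follow.
\end{proof}

Call a strategy \emph{regular} if there are $b,p>0$ such that, after every history that it can produce, a surveillance state is visited within $b$ stages with probability at least $p$.

\begin{proposition}\label{prop:value}
(a) Under a regular strategy for $\product$, the variables $\rho_t$ are uniformly integrable, and $\rho_t\to V$ on almost every run that settles in $\mec$ with $w_t=o(t)$.

(b) A strategy that almost surely settles in $\mec$ has ACPC value at least $V$. If the value is $V$, then $\E w_t=o(t)$.
\end{proposition}

\begin{proof}
(a) The variable $n_t$ stochastically dominates a binomial variable with $\Omega(t)$ trials and success probability $p$. So for some $\eta>0$ the probability of $n_t<\eta t$ is exponentially small. Since $c_t=O(t)$, the $\rho_t$ are bounded in $L^2$. Also, almost surely $n_t\ge\eta t$ for all large $t$, and Prop.~\ref{prop:path} applies.

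(b) By Prop.~\ref{prop:path} and bounded convergence, $\E(V-\rho_t)^+\to0$. This gives the lower bound. If the value is $V$, it also gives $\E|\rho_t-V|\to0$. Applying Prop.~\ref{prop:path} along almost surely convergent subsequences, we get $w_t/(n_t+1)\to0$ in probability. Finally, $n_t,w_t\le t$.
\end{proof}

If only pairs of $\mec$ are used, the term $O(1)$ in Eq.~(\ref{eq:dec}) is $h(s_0)-h(s_t)$. Taking expectations,
\begin{equation}\label{eq:reg}
\E[c_t-Vn_t]\asymp\E w_t\quad\text{whenever }\E w_t\to\infty.
\end{equation}

\subsection{Constructing controllers for an MAEC}\label{sub:build}

Choose a productive component $\comp$ and a pair $(v,a)$ in it. In rank $0$ let $\comp$ meet $G_\mec$, and in rank $1$ let $(v,a)$ be branching. Our controllers first travel to $v$. They then combine three finite-memory routines, each of which starts and ends in $v$.

\begin{itemize}
\item A \emph{lap} applies $a$, travels within $\comp$ to a surveillance state, and travels within $\comp$ back to $v$. Its \emph{bit} records whether $a$ led to one fixed possible successor.
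\item A \emph{detour} travels to $G_\mec$ and back to $v$. It does so within $\comp$ in rank $0$, and within $\mec$ otherwise.
\item A \emph{toss}, used in rank $1$, performs two laps at a time until their bits differ. The result is heads or tails according to the first of these two bits~\cite{vn}.
\end{itemize}

All routines have finite expected duration. Laps and tosses have no wasteful stage, while in ranks $1$ and $2$ each detour has at least one. Exchanging the last two laps of a toss preserves probability and duration and flips the result. So the result is fair and independent of the duration.

\begin{proposition}\label{prop:build}
(a) An MAEC of rank $i$ has a regular controller with $i$ counters that stays in it, almost surely settles in it, and almost surely has $w_t=o(t)$. Consequently $V_\mec=V$, and this controller is optimal for $\mec$.

(b) Let $\mec$ have rank $1$. Let $\alpha\in(0,1)$ be a dyadic rational, and let $\gamma=2^{-k}\le\alpha$ with $k\ge1$ an integer. Some pushdown controller that is optimal for $\mec$ has $R(t)\asymp t^\alpha$ and, almost surely, $w_t=t^{\gamma+o(1)}$.
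\end{proposition}

\begin{proof}
In all controllers below every detour is followed by a lap, so they are regular. By Prop.~\ref{prop:value}, optimality follows once we know that almost surely there are infinitely many detours and $w_t=o(t)$.

In rank $0$, alternate detours and laps. In rank $2$, let round $m$ consist of a detour and $m$ laps, counted by moving $m$ tokens from one counter to the other. Then $w_t=O(\sqrt t)$ almost surely.

Now let the rank be $1$, and write $\alpha=\sum_{j=1}^Kb_j2^{-j}$ in binary. We use stack symbols $Y_j$ for $1\le j\le\max(k,K)$, and $Z_j$ for those $j$ with $b_j=1$. By convention, $Y_0$ and $Z_0$ are the empty word, and $Z_j$ stands for $Z_{j-1}$ if $b_j=0$. On first reaching $v$ the controller pushes $Z_K$. From then on it acts according to the top symbol.
\begin{itemize}
\item $\bot$: Make a detour and push $Y_k$.
\item $Y_j$: Toss. On tails, pop. On heads, replace $Y_j$ by $Y_{j-1}Y_jY_j$.
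\item $Z_j$: Make a detour and toss. On tails, pop. On heads, replace $Z_j$ by $Z_{j-1}Y_{j-1}Z_jZ_j$.
\end{itemize}

Let $\tau(z)$ and $d(z)$ be the generating functions of the durations of a toss and a detour. Then $1-\tau\asymp1-d\asymp\eps$. Let $f_j$ and $\psi_j$ be those of the number of stages needed to remove $Y_j$ and $Z_j$, together with everything that replaces them. Put $r_j=\psi_{j-1}f_{j-1}$. We have $f_0=\psi_0=1$ and
\[
f_j=\tfrac{\tau}{2}(1+f_{j-1}f_j^2),\qquad \psi_j=\tfrac{d\tau}{2}(1+r_j\psi_j^2),
\]
the latter for $b_j=1$. For $0<\theta<1$ and $0<r\le1$, the only solution of $f=\frac\theta2(1+rf^2)$ in $[0,1]$ is $\theta/(1+\sqrt{1-\theta^2r})$. If $1-\theta\asymp\eps$, this gives $1-f\asymp\sqrt{\eps+1-r}$. By induction on $j\ge1$,
\[
1-f_j\asymp\eps^{2^{-j}},\qquad 1-\psi_j\asymp\eps^{2^{-j}}\ \text{ if }b_j=1 .
\]
In particular, every symbol other than $\bot$ is removed almost surely.

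Once $Z_K$ is removed, the run consists of independent, identically distributed rounds, each made of a detour and the removal of $Y_k$. By Prop.~\ref{prop:taub}(b), the first $n$ rounds almost surely last $n^{1/\gamma+o(1)}$ stages. By the law of large numbers, $\Theta(n)$ of these are wasteful. Hence $w_t=t^{\gamma+o(1)}$, and the controller is optimal.

To find the regret, give the $i$-th stage of a computation the discount $z^i$. Let $\lambda$, $H_j$ and $H_\bot$ be the expected discounted numbers of wasteful stages in a detour, in the removal of $Z_j$, and in the run from $\bot$. They are at most $1/\eps$, and $\lambda\asymp1$, $H_0=0$. The rules give $H_\bot=\lambda+df_kH_\bot$ and, for $b_j=1$,
\[
H_j=\lambda+\tfrac{d\tau}{2}\big(H_{j-1}+r_j(1+\psi_j)H_j\big).
\]
Here $1-\frac{d\tau}{2}r_j(1+\psi_j)\asymp\eps^{2^{-j}}$, so $H_j\asymp(1+H_{j-1})\eps^{-2^{-j}}$. Thus $H_K\asymp\eps^{-\alpha}$ and $H_\bot\asymp\eps^{-\gamma}$. The total from $v$ is $H_K+\psi_KH_\bot\asymp\eps^{-\alpha}$, and the initial travel does not change this order. Prop.~\ref{prop:taub}(a) and Eq.~(\ref{eq:reg}) prove (b).

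For (a) in rank $1$, take $k=1$ and omit the initial push of $Z_K$. The only symbols are then $\bot$ and $Y_1$.
\end{proof}

In words, the one-counter controller lets its counter perform a fair random walk and serves the formula whenever the counter is zero.

\subsection{A stack does not suffice in rank two}

An MAEC of rank $2$ may still contain randomness. A non-productive component can even supply any number of random bits at no cost. The next proposition shows that a stack cannot turn these bits into long enough periods of surveillance.

\begin{proposition}\label{prop:lower}
Let $\mec$ have rank $2$. Under any pushdown controller for $\product$, almost every run that settles in $\mec$ has $n_t=O(w_t)$.
\end{proposition}

\begin{proof}
Cut the computation into \emph{segments} after each move that applies a wasteful pair. Consider the $i$-th segment up to the moment when this last move is due. Let $D_i$ be its initial stack height minus its least height, and let $U_i$ be its final height minus its least height. Put $U_i=0$ if the segment does not exist or never ends. Since the height is always at least one, the first $m$ complete segments satisfy
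\begin{equation}\label{eq:updown}
\sum_{i\le m}D_i\le m+\sum_{i\le m}U_i.
\end{equation}

We first show that $U_i$ has an exponential tail, uniformly in the past. Start from a head $\eta$ with a one-symbol stack. Let $\pi_\eta(j)$ be the probability that the first wasteful move becomes due before the stack is empty, and at height $j+1$. Keep only the heads with $\pi_\eta:=\sum_j\pi_\eta(j)>0$.

Splitting at the last visit to height one gives the vector identity $\pi(j)=T\pi(j-1)$ for $j\ge1$. Here $T_{\eta\eta'}$ is the sum of the probabilities of the computations from $\eta$ that have no wasteful move and end with a push from height one that exposes $\eta'$. It is finite because $T_{\eta\eta'}\pi_{\eta'}\le1$. The vector $\pi$ is positive and $T^j\pi=\sum_{l\ge j}\pi(l)\to0$. So $T$ has spectral radius below one, and $\pi_\eta(j)$ decays exponentially.

Now start a segment from any configuration. Let $a_{l,\eta}$ be the probability that, before any wasteful move, the stack gets $l$ levels lower, and first does so with head $\eta$. The probability that the segment ends with $U_i=j$ is $\sum_{l,\eta}a_{l,\eta}\pi_\eta(j)$. Summing over $j$ shows $\sum_{l,\eta}a_{l,\eta}\pi_\eta\le1$. Hence that probability is at most $\max_\eta\pi_\eta(j)/\pi_\eta$, as required. The strong law for martingales now gives $\sum_{i\le m}U_i=O(m)$ almost surely.

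It remains to count cycles. A segment that starts outside the productive components has at most one stage at a surveillance state. A segment that starts in a productive component uses only pairs of that component before its last move, and none of them is branching. From a head in such a component, the computation is therefore deterministic until the stack gets lower or a wasteful move is due. Let $b$ bound the number of moves this takes, over the finitely many heads for which it happens at all. A complete segment of this kind has at most $b(D_i+1)+1$ moves.

By Eq.~(\ref{eq:updown}), the first $m$ segments thus contain $O(m)$ stages at surveillance states. On a run that settles in $\mec$ all segments are complete, and the first $t$ stages lie in the first $w_t+1$ of them.
\end{proof}

\subsection{Growth rates under a pushdown controller}

Fix any pushdown controller. Put $\kappa=1$ if it is a one-counter controller, and $\kappa=|S|^2|M|^2|\Gamma|$ otherwise. The closed loop has \emph{control states} $p\in S\times M$ and probabilistic rules $pX\to q\sigma$ with $\sigma\in\Gamma^*$, $|\sigma|\le2$. We write $[pX\to q\sigma]$ for the probability of a rule.

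Give the move at each head $pX$ a weight $\omega(pX)\in\{0,1\}$. The weights will count either all stages or those that use a given set of pairs. Let $F_{pXq}(z)$ be the sum, over the computations from $pX$ that end in $q$ with an empty stack, of their probability times $z$ to the power of their total weight. Conditioning on the first move shows, as in~\cite{ekm}, that these functions form the least non-negative solution of
\begin{equation}\label{eq:F}
\begin{split}
F_{pXq}=z^{\omega(pX)}\Big(&[pX\to q]+\sum_{r,Y}[pX\to rY]F_{rYq}\\
&+\sum_{r,Y,Z,u}[pX\to rYZ]F_{rYu}F_{uZq}\Big).
\end{split}
\end{equation}
The \emph{deficit} of such a function $F$ is $F(1)-F(z)$. The deficit of $z$ itself is $\eps$.

\begin{proposition}\label{prop:F}
Each $F_{pXq}$ is constant or has deficit $\asymp\eps^{2^{-k}}$ for an integer $0\le k\le\kappa$.
\end{proposition}

\begin{proof}
Replace the constant functions in Eq.~(\ref{eq:F}) by their values. The remaining functions have positive limits at $1$, and positive deficits that tend to zero. We treat the strongly connected components of their dependency graph from the bottom up.

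The \emph{inputs} of a component $I$ are those among $z$ and the functions outside $I$ that occur in its equations. There is at least one, since otherwise the least solution on $I$ would be constant. Let $\delta$ be the sum of their deficits. By induction, $\delta\asymp\eps^{2^{-k}}$ for some $k$.

Let $y$ be the vector of deficits on $I$. Let $\Psi$ be the right side of the equations of $I$, with the inputs fixed at their values for $z=1$. Let $J$ be the Jacobian of $\Psi$ at $F_I(1)$, and let $Q$ be the homogeneous quadratic part of $\Psi$. Then
\[
y=Jy-Q(y)+e,
\]
where $e=\Psi(F_I(z))-F_I(z)$ accounts for the change of the inputs. All coefficients are non-negative and all variables have positive limits. Therefore $e\ge0$, $\|e\|\asymp\delta$, and $Q(y)\le o(1)Jy$ in every coordinate. In particular $y\ge(1-o(1))Jy$.

The matrix $J$ is irreducible or is the $1\times1$ zero matrix. So the last inequality shows that all coordinates of $y$ have the same order, and that the spectral radius $\varrho$ of $J$ is at most one. Multiplying by a positive left Perron vector $\ell$ gives
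\[
(1-\varrho)\,\ell y+\ell Q(y)=\ell e\asymp\delta .
\]
If $\varrho<1$, then $\|y\|\asymp\delta$. If $\varrho=1$, then $Q\ne0$ and $\ell Q(y)\asymp\|y\|^2$, so $\|y\|\asymp\sqrt\delta$. The exponent is halved at most once per component, and there are at most $|S|^2|M|^2|\Gamma|$ components.

For a one-counter controller we must also show that all deficits are $O(\sqrt\eps)$. Let $T$ be the number of moves that the counter needs to go from $1$ to $0$. The total weight of these moves is at most $T$, so it suffices to bound $\E[1-z^T;T<\infty]$.

While the counter is positive, the control state $p_t$ is a finite Markov chain, and it determines the increment of the counter $C_t$. (Here $t$ counts moves.) The chain enters a recurrent class after a number $T_0$ of moves with finite mean, when the counter is at most $1+T_0$. Split the rest of the descent into unit descents and use $1-z^{i+j}\le(1-z^i)+(1-z^j)$. This reduces the claim to a start in a recurrent class. There it suffices to prove $\Pr(t<T<\infty)=O(t^{-1/2})$.

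Let $\mu$ be the stationary mean increment in the class. The Poisson equation gives a function $u$ such that $\zeta_t=C_t-\mu t+u(p_t)$ is a martingale with bounded increments up to time $T$ (cf.~\cite{bkk}). If $\mu\ne0$, then $\Pr(T=t)$ decays exponentially by Azuma's inequality. If $\mu=0$ and the increments of $\zeta$ vanish throughout the class, the counter is bounded. The process is then a finite chain, and the decay is again exponential.

In the remaining case, the Poisson equation for the conditional variances gives $\nu>0$ and $u'$ such that $\zeta_t^2-\nu t+u'(p_t)$ is a martingale. Stop when the counter reaches $0$ or $L$. The first martingale shows that $L$ is reached first with probability $O(1/L)$. The second then shows that the expected stopping time is $O(L)$. Hence $\Pr(T>t)=O(1/L+L/t)$, and we take $L=\lceil\sqrt t\,\rceil$.
\end{proof}

\begin{proposition}\label{prop:growth}
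Let $D$ be any set of pairs.

(a) Either $\E\#_D(t)=0$ for all $t$, or $\E\#_D(t)\asymp t^\alpha$, where $\alpha\in[0,1]$ is an integer multiple of $2^{-\kappa}$.

(b) On almost every run, $\#_D(t)$ is bounded or equals $t^{\gamma+o(1)}$ for some $\gamma\in\{1,\frac12,\frac14,\dots,2^{-\kappa}\}$.
\end{proposition}

\begin{proof}
(a) Let the weights count stages. Let $H_{pX}(z)\le1/\eps$ be the expected discounted number of stages that use $D$, starting from $pX$ and ending when the stack is empty. Let $b_{pX}$ indicate whether the move at $pX$ uses $D$. These functions form the least non-negative solution of
\begin{multline*}
H_{pX}=b_{pX}+z^{\omega(pX)}\Big(\sum_{r,Y}[pX\to rY]H_{rY}\\
+\sum_{r,Y,Z}[pX\to rYZ]\big(H_{rY}+\sum_uF_{rYu}H_{uZ}\big)\Big).
\end{multline*}
Discard the zero functions and again proceed through the dependency graph from the bottom up. On a component $I$ the system reads $H_I=e+J(z)H_I$, where $e\ge0$ collects the constants and the lower components. By minimality $e\neq0$, and by induction $\|e\|\asymp\eps^{-\beta}$ for a multiple $\beta\ge0$ of $2^{-\kappa}$.

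As before, $H_I\ge(1-o(1))J(1)H_I$ shows that the coordinates of $H_I$ have the same order and that $J(1)$ has spectral radius $\varrho\le1$. With a positive left Perron vector $\ell$ of $J(1)$,
\[
(1-\varrho)\,\ell H_I+\ell\big(J(1)-J(z)\big)H_I=\ell e .
\]
If $\varrho<1$, then $\|H_I\|\asymp\eps^{-\beta}$. If $\varrho=1$, the non-negative matrix $J(1)-J(z)$ is not zero. By Prop.~\ref{prop:F} its norm is $\asymp\eps^{2^{-k}}$ with $k\le\kappa$, and so $\|H_I\|\asymp\eps^{-\beta-2^{-k}}$. This completes the induction. Apply Prop.~\ref{prop:taub}(a) to the function of the initial head.

(b) Following~\cite{ekm}, cut the computation at each configuration whose stack height is never undercut later. A resulting \emph{piece} is either a single move that does not pop, or a move $pX\to rYZ$ followed by the removal of $Y$. The \emph{kind} of a piece records which of the two cases holds, its first rule, and its final control state. The kind determines the first and the last head.

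Let $\uparrow\!\eta$ be the probability that the stack never gets lower when started from head $\eta$. It is $1$ for the initial head $\eta_0$. The probability that the first $n$ pieces are given computations $\sigma_1,\dots,\sigma_n$, with last heads $\eta_1,\dots,\eta_n$, is $(\uparrow\!\eta_n)\prod_i\Pr(\sigma_i)$. When positive, it equals
\[
\prod_{i=1}^n\Pr(\sigma_i)\,\frac{\uparrow\!\eta_i}{\uparrow\!\eta_{i-1}} .
\]
So the kinds form a finite Markov chain. Given the kinds, the pieces are independent, and the law of each depends only on its kind. The weight of a piece has generating function $z^{\omega(pX)}$ or $z^{\omega(pX)}F_{rYu}(z)/F_{rYu}(1)$.

Almost surely the chain of kinds enters a recurrent class, in which every kind has positive frequency. By Props.~\ref{prop:F} and~\ref{prop:taub}(b), the total weight of the first $n$ pieces is then bounded or $n^{2^k+o(1)}$ with $0\le k\le\kappa$.

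We apply this to both choices of weights. The first $n$ pieces contain $n^{2^i+o(1)}$ stages. The number of those that use $D$ is bounded or $n^{2^j+o(1)}$, and necessarily $j\le i$. In the unbounded case, monotonicity gives $\#_D(t)=t^{2^{j-i}+o(1)}$.
\end{proof}

\subsection{Optimal controllers and their regret}\label{sub:main}

As in~\cite{scb}, the choice among the MAECs is a stopping problem. For $i\in\{0,1,2\}$, allow the system to stop in any state of an MAEC $\mec$ of rank at most $i$, at price $V_\mec$. Moving is free, but the system must stop almost surely. Let $W_i(s)$ be the least expected price from $s$, or $\infty$ if almost-sure stopping is impossible. Let $W_i$ be the value at the initial state. Clearly $W_0\ge W_1\ge W_2$, and $W_2$ is finite.

A finite value is attained by a memoryless rule. To see this, keep only the states of finite value and the pairs that cannot leave them. Replace each price $V_\mec$ by the reward $1+\max_{\mec'}V_{\mec'}-V_\mec$, and give reward zero for never stopping. This weighted reachability problem has a memoryless optimal solution, found by linear programming~\cite{baier}. The solution stops almost surely, because every state has positive value.

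\begin{theorem}\label{thm:exist}
The optimal ACPC value is $W_2$, and a two-counter controller attains it. Moreover:
\begin{enumerate}
\item An optimal finite-memory controller exists if and only if $W_0=W_2$.
\item The following are equivalent: an optimal pushdown controller exists; an optimal one-counter controller exists; $W_1=W_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $W_i$ be finite. Follow the memoryless rule for $W_i$, and when it stops in $\mec$, start the controller of Prop.~\ref{prop:build}(a) for $\mec$. The result is a regular controller with at most $i$ counters. By Prop.~\ref{prop:value}(a), its ACPC value is $W_i$.

Conversely, take a strategy that satisfies $\phi$ almost surely. Let $\mec^*$ be the first MAEC, in a fixed order, in which the run settles. We claim that
\begin{equation}\label{eq:sub}
\E V_{\mec^*}\ge W_i\quad\text{if $\mec^*$ almost surely has rank $\le i$.}
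\end{equation}
Indeed, $W_i(s)$ is then finite at every state visited with positive probability. Since $W_i(s)\le\prob W_i(s,a)$ for all pairs, $W_i(s_t)$ is a bounded submartingale. It is eventually at most $V_{\mec^*}$, which proves the claim. By Fatou's lemma and Prop.~\ref{prop:path},
\[
\limsup\E\rho_t\ge\E\liminf\rho_t\ge\E V_{\mec^*}\ge W_2 .
\]
So $W_2$ is the optimal value, in agreement with~\cite{scb}.

For an optimal strategy all three inequalities are equalities. Thus $\liminf\rho_t=V_{\mec^*}$ almost surely. By Prop.~\ref{prop:path}, $\liminf w_t/n_t=0$ almost surely, where $w_t$ refers to $\mec^*$.

For a pushdown controller, Prop.~\ref{prop:lower} now shows that $\mec^*$ almost surely has rank at most $1$. Eq.~(\ref{eq:sub}) gives $W_2\ge W_1$. For a finite-memory controller the closed loop is a finite Markov chain, so $w_t$ is almost surely bounded or of order $t$. Hence it is bounded, $\mec^*$ has rank $0$, and $W_2\ge W_0$.
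\end{proof}

The same argument within one MAEC shows that it has an optimal finite-memory controller only in rank $0$, and an optimal pushdown controller only in ranks $0$ and $1$. So Problem~\ref{pb:rates} concerns rank $1$.

\begin{theorem}\label{thm:rates}
Let $\mec$ be an MAEC of rank $1$.
\begin{enumerate}
\item Every pushdown controller that is optimal for $\mec$ has $R(t)\asymp t^\alpha$ for a dyadic rational $\alpha\in(0,1)$. On almost every run, $w_t=t^{\gamma+o(1)}$, where $\gamma\in\{\frac12,\frac14,\frac18,\dots\}$ may depend on the run and $2^{-\kappa}\le\gamma\le\alpha$.
\item For every dyadic rational $\alpha\in(0,1)$ and every $\gamma\in\{\frac12,\frac14,\frac18,\dots\}$ with $\gamma\le\alpha$, some pushdown controller that is optimal for $\mec$ has these two exponents.
\item Every one-counter controller that is optimal for $\mec$ has $\alpha=\frac12$ and, almost surely, $\gamma=\frac12$.
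\end{enumerate}
\end{theorem}

\begin{proof}
Apply Prop.~\ref{prop:growth} to the set of wasteful pairs. As the rank is not $0$, $w_t\to\infty$ almost surely. So both exponents exist and are positive. Eq.~(\ref{eq:reg}) gives $R(t)\asymp\E w_t\asymp t^\alpha$, and Prop.~\ref{prop:value}(b) gives $\alpha<1$. Markov's inequality and the Borel--Cantelli lemma along $t=2^i$ give $\gamma\le\alpha$ almost surely, which also excludes $\gamma=1$. This proves the first claim. The second is Prop.~\ref{prop:build}(b). For the third, $\kappa=1$, so both exponents are multiples of $\frac12$ in $(0,1)$.
\end{proof}

\subsection{Complexity and discussion}

Suppose that the probabilities and costs are rational. The MAECs can be computed in polynomial time~\cite{baier}. One linear program gives $V_\mec$, and one more per pair decides whether the pair is efficient. The ranks are then read off the graph, and three weighted reachability problems give $W_0,W_1,W_2$. Problem~\ref{pb:exist} is thus solved in time polynomial in the size of $\product$ and its acceptance condition.

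The controllers of Sec.~\ref{sub:build} depend only on the transition graph of $\mec$, its labels and its efficient pairs. Their random walks must be exactly fair, but this needs no tuning. They remain optimal for $\mec$ under any change of probabilities and costs that preserves the graph and the efficient pairs.

These controllers use a bounded number of modes, and $O(k)$ stack symbols suffice for $\alpha=2^{-k}$. Together with $\alpha\ge2^{-\kappa}$, this shows what a larger alphabet buys. For a fixed MAEC of rank $1$ and a fixed, sufficiently large number of modes, the best regret exponent is $2^{-\Theta(|\Gamma|)}$.

There is also a limit on how often the formula can be served. Suppose that all costs are positive. Summing $\Delta=0$ against a stationary distribution shows that every efficient component is then productive. In rank $1$, each visit to $G_\mec$ is therefore a wasteful stage. So every pushdown controller that is optimal for $\mec$ almost surely makes at most $t^{1/2+o(1)}$ such visits in $t$ stages.

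Finally, we return to the early stopping rule of~\cite{scb}. Call the cost of a stretch of the run, minus $V_\mec$ times its number of cycles, its \emph{excess}. Let the rank be $1$. By Eq.~(\ref{eq:dec}) and optional stopping, a lap has mean excess zero and a detour has positive mean excess. Suppose that the excess of a lap is not almost surely zero. Let a round consist of a detour followed by one or more laps, ending as soon as its total excess is at most zero. This is a version of the rule with neither a tolerance nor a round number.

These rounds are independent and identically distributed. They end almost surely, because a non-degenerate centered random walk is unbounded below. Their mean length is infinite, since otherwise Wald's identity would give them positive mean excess. Hence $w_t=o(t)$ almost surely, and the strategy is optimal for $\mec$ by Prop.~\ref{prop:value}. For rational data the scaled excess is an integer, so one counter implements it, and by Thm.~\ref{thm:rates} its regret is $\Theta(\sqrt t)$. This is consistent with the rounds reported in~\cite{scb}, which showed no trend and had median $14$ but mean $130$.

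\section{Case Study}\label{sec:case}

Consider a robot with the locations $\mathtt{job}$, $\mathtt{left}$, $\mathtt{right}$ and $\mathtt{base}$, starting at $\mathtt{job}$. There it can \emph{patrol} at cost $5$, which leads to $\mathtt{left}$ with probability $p$ and to $\mathtt{right}$ otherwise. From either it returns at cost $5$. It can also \emph{report}, moving to $\mathtt{base}$ at cost $10$ and returning at cost $10$. The formula is $\G\F\,\mathtt{base}\wedge\G\F\,\mathtt{job}$, with $\pi_\sur=\mathtt{job}$. Every run visits $\mathtt{job}$ infinitely often, so we may treat the MDP itself as an MAEC with $G_\mec=\{\mathtt{base}\}$. We have $V_\mec=10$, and patrolling forms the only efficient component.

For $0<p<1$ the rank is $1$, even though every patrol costs exactly the same. For $p=\frac12$, a single patrol can serve as a toss. At counter value zero the robot reports and sets the counter to one. Otherwise it patrols, adding one for $\mathtt{left}$ and subtracting one for $\mathtt{right}$. The counter is distributed as the absolute value of a simple random walk. So the expected number of reports in the first $t=4m$ stages is $\sum_{j<m}\binom{2j}{j}4^{-j}$, and
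\[
R(t)=20m\binom{2m}{m}4^{-m}\sim10\sqrt{t/\pi}.
\]
Over the first $10^4$ cycles, the expected cost per cycle is about $10.08$. No optimal one-counter controller improves the order $\sqrt t$, while one more stack symbol gives $t^{1/4}$.

For $p=1$ the rank is $2$, and no pushdown controller is optimal. Now add a free action at $\mathtt{base}$ that leads at random to one of two new locations, with a free return from each. The robot can then toss as many coins as it likes while at the base. The new efficient component is not productive, so the rank is still $2$, and a stack is still not enough.

\section{Conclusion}

We determined how many counters a deterministic controller needs to minimize the average cost per surveillance cycle of an MDP under an almost-sure LTL constraint. A stack attains the optimum on exactly the same instances as one counter. Within an accepting component that needs exactly one counter, the counter forces regret of order $\sqrt t$, while a stack allows precisely the orders $t^\alpha$ with $\alpha$ a dyadic rational between zero and one.

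\end{document}
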